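\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bo}{\mathbf{1}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bnu}{{\bm \nu}}
\newcommand{\sx}{\sigma_{\bx}}
\newcommand{\sr}{\sigma_{\br}}
\newcommand{\tp}{\tilde{p}}
\newcommand{\tP}{\tilde{P}}
\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}
\title{Optimal decoding for channels with gain and offset mismatch, and the cost of an unknown gain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
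S.R. Blackburn derived a maximum likelihood criterion for the Immink--Weber channel, in which a codeword is disturbed by Gaussian noise and then by an unknown gain and offset. Assuming that the noise variance $\sigma^2$ is known and that codewords are equally likely, this paper finds a decoder whose worst-case word error probability $P^*$ is smallest. It is strictly better than Blackburn's on every Pearson code whose codewords do not all have the same variance. The main result is that every code of length $n\geq3$ satisfies
\[
P_0\leq P^*\leq 15\,P_0^{2/(2+S)}\log(e/P_0),
\]
where $P_0$ is the optimal error probability when only the offset is unknown, and $S$ is the largest unnormalised variance of a codeword divided by $(n-2)\sigma^2$. The exponent is best possible for every $S$, and a decoder given by an elementary formula meets the bound. For codes over $\{0,1,\ldots,q-1\}$ with $q$ fixed, the unknown gain costs at most an arbitrarily small fixed relative increase in the noise, together with an error term that is exponentially small in $n$.
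\end{abstract}

\section{Introduction}

Throughout, $n\geq 3$ is an integer, vectors lie in $\bR^n$ and logarithms are natural. The all-one vector is $\bo$, and its multiples are called constant. The mean, the unnormalised standard deviation and the Pearson correlation coefficient are
\[
\overline{\bx}=\frac1n\sum_{i=1}^n x_i,\qquad
\sx=\|\bx-\overline{\bx}\bo\|,\qquad
\rho_{\bx,\by}=\frac{\langle\bx-\overline{\bx}\bo,\by-\overline{\by}\bo\rangle}{\sx\sigma_\by},
\]
the last being defined for non-constant vectors. We write $Q(z)$ for the probability that a standard normal variable exceeds $z$.

Immink and Weber~\cite{IW14} introduced the channel that turns a codeword $\bx$ into
\[
\br=a(\bx+\bnu)+b\bo.
\]
The entries of $\bnu$ are independent normal variables of mean $0$ and variance $\sigma^2>0$. Nothing is known about the \emph{gain} $a>0$ or the \emph{offset} $b\in\bR$. In a flash memory, $\bnu$ represents the error made when cells are charged, and $a$ and $b$ represent the leakage that follows. This is why the gain multiplies the noise as well as the codeword.

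By a \emph{code} we mean a finite set $C\subseteq\bR^n$ of at least two vectors, no two of which differ by a constant vector. It is a \emph{Pearson code}~\cite{WIB} if, in addition, it contains no constant vector and no two distinct vectors of the form $\bx$ and $a\bx+b\bo$ with $a>0$. The standard example is the \emph{$2$-constrained code}, consisting of the words in $\{0,1,\ldots,q-1\}^n$ in which both $0$ and $q-1$ occur. Word error probabilities are always averaged over a uniformly chosen codeword.

The decoder in~\cite{IW14} minimises the Pearson distance $1-\rho_{\br,\bx}$ over $\bx\in C$. Blackburn~\cite[Theorem~1]{Blackburn} proved that maximising the density of the noise vector $(\br-b\bo)/a-\bx$ over $a$, $b$ and $\bx$ amounts to minimising
\[
\ell_\br(\bx)=\begin{cases}\sx^2(1-\rho_{\br,\bx}^2)&\text{if }\rho_{\br,\bx}>0,\\ \sx^2&\text{if }\rho_{\br,\bx}\leq0.\end{cases}
\]
Weber and Immink~\cite{WI18} gave criteria of the same kind when the gain or the offset is confined to a known range. Other work has sought detectors of low complexity; see~\cite{ICW,IC}, and~\cite{Favano} for the case of offset alone.

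The likeliest noise vector need not point to the likeliest codeword: the density of $\br$ carries an extra factor $a^{-n}$, and without it codewords of small variance are favoured. In this paper we work with the error probability itself. Let $P^*=P^*(C,\sigma)$ be the infimum, over all (possibly randomised) decoders, of the supremum over $a$ and $b$ of the word error probability. Let $P_0=P_0(C,\sigma)$ be the corresponding quantity for decoders that are told $a$, but not $b$.

We first give a decoder that attains $P^*$, and show that minimising $\ell_\br$ is strictly worse for every Pearson code on which $\sx$ is not constant. The derivation of the decoder is an instance of the classical Hunt--Stein invariance argument~\cite[Chapter~8]{LR}. Our main result (Theorem~\ref{thm:main}) says how well it performs: for every code and every $\sigma$,
\[
P_0\leq P^*\leq 15\,P_0^{2/(2+S)}\log(e/P_0),\quad\text{where }S=\max_{\bx\in C}\frac{\sx^2}{(n-2)\sigma^2},
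\]
and the exponent cannot be increased for any $S$. The bound depends on the code only through $P_0$ and the signal to noise ratio $S$. So when $S$ is bounded, every sequence of codes that is reliable with a known gain remains reliable with an unknown gain. The bound also holds for an elementary decoding function, which tends to $\ell_\br$ as $\sigma\to0$.

For codes in $\{0,1,\ldots,q-1\}^n$ with $q$ fixed we show that the loss in signal to noise ratio vanishes as $n\to\infty$, up to an additive error that also vanishes. On $2$-constrained codes the improvement over~\cite{Blackburn} is large. Minimising $\ell_\br$ fails with probability tending to $1$ as soon as $n\sigma^2\to\infty$, whereas our decoders succeed up to the threshold $\sigma^2\sim1/(8\log n)$, which is also the threshold when the gain is known.

Asking what fraction of an error exponent survives when a parameter is unknown is the competitive minimax viewpoint of Feder and Merhav~\cite{FM}. The universal decoding theorems in~\cite{AM,EF,FL} concern random ensembles, or codes selected from them. We know of no earlier bound for this channel that compares $P^*$ with $P_0$ for every individual code.

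Our decoders use the value of $\sigma$, which those of~\cite{Blackburn,IW14} do not. We show that this cannot be avoided: on some ternary codes, no single decoder satisfies our bound at both of the noise levels $\sigma$ and $2\sigma$.

Section~\ref{sec:prelim} describes the channel in polar coordinates, and Section~\ref{sec:optimal} gives the decoders. Section~\ref{sec:cost} proves the main result. Section~\ref{sec:multilevel} treats codes with equally spaced levels, and Section~\ref{sec:compare} compares our decoders with the earlier ones. Section~\ref{sec:comments} closes with some comments.

\section{Preliminaries}
\label{sec:prelim}

Put $k=n-2$. As in~\cite{Blackburn}, let $Z$ be the space of vectors of mean zero, and let $\zeta(\bx)=\bx-\overline{\bx}\bo$ be the orthogonal projection onto $Z$. Then $\dim Z=k+1$ and $\|\zeta(\bx)\|=\sx$. Let $\cU$ be the unit sphere of $Z$, with surface measure $d\bu$. The received vector is almost surely non-constant, and we put
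\[
\bu=\zeta(\br)/\sr\in\cU,\qquad s_\bx=\langle\zeta(\bx),\bu\rangle,\qquad
t_\bx=\tfrac12\Bigl(s_\bx+\sqrt{s_\bx^2+4k\sigma^2}\Bigr).
\]
If $\bx$ is not constant then $s_\bx=\sx\rho_{\br,\bx}$, and so $\ell_\br(\bx)=\sx^2-(s_\bx^+)^2$ where $s^+=\max\{s,0\}$. Whenever a decoder minimises a function over $C$, ties are broken by a fixed ordering of $C$.

Dividing the codewords by $\sigma$ reduces the problem to the case $\sigma=1$, which we assume for the rest of this section. Then $\bg=\zeta(\bnu)$ is a standard normal vector in $Z$. When $\bx$ is sent we have $\zeta(\bx)+\bg=t\bu$, where $t=\sr/a$. So the pair $(t,\bu)$ has density
\[
f_\bx(t,\bu)=(2\pi)^{-(k+1)/2}e^{-F_\bx(t)},\quad\text{where }
F_\bx(t)=\tfrac12(t^2-2ts_\bx+\sx^2)-k\log t,
\]
with respect to $dt\,d\bu$. We define
\[
p_\bx(\bu)=\int_0^\infty f_\bx(t,\bu)\,dt,\qquad
\tp_\bx(\bu)=(2\pi)^{-k/2}e^{-F_\bx(t_\bx)}.
\]
The first is the density of $\bu$, and the second approximates it. We often omit the arguments.

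\begin{lemma}
\label{lem:laplace}
The function $F_\bx$ takes its minimum on $(0,\infty)$ at $t_\bx$, and
\[
\frac{\tp_\bx}{2\sqrt{1+k/t_\bx^2}}\leq p_\bx\leq\tp_\bx.
\]
\end{lemma}
\begin{proof}
The derivative $F_\bx'(t)=t-s_\bx-k/t$ vanishes at $t_\bx$, and $F_\bx''(t)=1+k/t^2$. So $F_\bx(t)-F_\bx(t_\bx)$ is at least $\frac12(t-t_\bx)^2$ for all $t>0$, and is at most $\frac12(1+k/t_\bx^2)(t-t_\bx)^2$ for $t\geq t_\bx$. Integrating gives the two bounds.
\end{proof}

A decoder whose output $D(\bu)$ depends only on $\bu$ has word error probability
\begin{equation}
\label{eqn:error}
\frac1{|C|}\int_\cU\sum_{\bx\neq D(\bu)}p_\bx(\bu)\,d\bu,
\end{equation}
whatever the values of $a$ and $b$.

We also need the following inequality for non-negative numbers $v_1,\ldots,v_N$:
\begin{equation}
\label{eqn:path}
\sum_{i=2}^N\min\{v_{i-1},v_i\}\leq\sum_{i=1}^Nv_i-\max_iv_i.
\end{equation}
To prove it, fix a position where the maximum occurs, and bound each minimum by the member of the pair that is further from this position. Equality holds when the sequence is non-increasing.

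\section{Optimal decoding}
\label{sec:optimal}

The purpose of this section is to prove the following theorem, and to explain how the decoder in it can be computed.

\begin{theorem}
\label{thm:optimal}
Let $C$ be a code and let $\sigma>0$. The decoder that minimises
\[
\ell^*_\br(\bx)=\sx^2-2\sigma^2\log\int_0^\infty t^{n-2}\exp\bigl(ts_\bx/\sigma-t^2/2\bigr)\,dt
\]
over $\bx\in C$ has word error probability $P^*$ for all $a$ and $b$. If $C$ is a Pearson code on which $\sx$ is not constant, then the decoder that minimises $\ell_\br$ has word error probability strictly greater than $P^*$ for all $a$ and $b$.
\end{theorem}

\begin{proof}
Take $\sigma=1$. Minimising $\ell_\br^*(\bx)$ is the same as maximising $p_\bx(\bu)$. So by~\eqref{eqn:error} the error probability $P$ of our decoder does not depend on $a$ or $b$, and no randomised rule based on $\bu$ alone does better.

Now consider an arbitrary decoder. Choose $\log a$ uniformly in $[-N,N]$ and $b$ uniformly in $[-Ne^N,Ne^N]$, independently of each other and of $\bx$ and $\bnu$. We have $\br=\sr\bu+\overline{\br}\bo$, where
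\[
\log\sr=\log a+\log t,\qquad\overline{\br}=b+a(\overline{\bx}+\overline{\bnu}).
\]
Condition on $\bx$ and $\bnu$, which fixes $t$ and $\bu$. The total variation distance between the laws of $(\sr,\overline{\br})$ and $(a,b)$ is then at most $(|\log t|+|\overline{\bx}+\overline{\bnu}|)/(2N)$. By bounded convergence, the distance between the laws of $(\bx,\br)$ and $(\bx,a\bu+b\bo)$ tends to $0$ as $N\to\infty$. Applying the decoder to $a\bu+b\bo$ is a randomised rule based on $\bu$, and so errs with probability at least $P$. Hence the error probability of the decoder, averaged over $a$ and $b$, is at least $P-o(1)$. It follows that $P^*=P$.

For the second statement, write
\[
p_\bx=(2\pi)^{-(k+1)/2}e^{-\ell_\br(\bx)/2}H(s_\bx),\quad\text{where }
H(s)=e^{-(s^+)^2/2}\int_0^\infty t^ke^{ts-t^2/2}\,dt.
\]
The function $H$ is strictly increasing. This is clear for $s\leq0$, and for $s\geq0$ it follows from $H(s)=\int_{-s}^\infty(w+s)^ke^{-w^2/2}\,dw$.

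Let $C_0$ be the set of codewords for which $\sx$ is least. Let $\mathcal{A}\subseteq\cU$ be the open set on which $\min_{C_0}\ell_\br<\min_{C\setminus C_0}\ell_\br$. Since $C$ is a Pearson code, at $\bu=\zeta(\bx)/\sx$ the function $\ell_\br$ vanishes at $\bx$ and at no other codeword. So $\mathcal{A}$ is neither empty nor all of $\cU$. As $\cU$ is connected, $\mathcal{A}$ has a boundary point $\bu_0\notin\mathcal{A}$.

At $\bu_0$, some $\by\notin C_0$ has $\ell_\br(\by)\leq\ell_\br(\bx)$ for all $\bx\in C_0$. Since $\sigma_\by>\sx$, this forces $s_\by>s_\bx$, and so $p_\by>p_\bx$ for all $\bx\in C_0$. By continuity these last inequalities hold on a non-empty open subset of $\mathcal{A}$. On that subset the minimiser of $\ell_\br$ does not maximise $p_\bx$, and the result follows from~\eqref{eqn:error}.
\end{proof}

When $a$ is known, the same averaging over $b$ alone shows that an optimal decoder maximises $f_\bx(t,\bu)$. In other words, it finds the point $\zeta(\bx)$ nearest to $t\bu$. Therefore
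\begin{equation}
\label{eqn:P0}
P_0=\frac1{|C|}\int_\cU\int_0^\infty\Bigl(\sum_{\bx\in C}f_\bx-\max_{\bx\in C}f_\bx\Bigr)\,dt\,d\bu,
\end{equation}
and $0<P_0\leq P^*$.

To avoid the integral in $\ell_\br^*$, we may maximise $\tp_\bx$ in place of $p_\bx$. Since $t_\bx s_\bx=t_\bx^2-k\sigma^2$, this means minimising
\begin{equation}
\label{eqn:explicit}
\tilde\ell_\br(\bx)=\sx^2-t_\bx^2-2(n-2)\sigma^2\log t_\bx.
\end{equation}
We call this the \emph{explicit decoder}, and write $\tP$ for its word error probability. For fixed $\br$ and non-constant $\bx$, we have $\tilde\ell_\br(\bx)\to\ell_\br(\bx)$ as $\sigma\to0$.

Suppose that $\zeta(C)=-\zeta(C)$, as is the case for $2$-constrained codes. Take $\sigma=1$. For a given $\sx$ the value $\tp_\bx$ increases strictly with $s_\bx$, so the output $\by$ of the explicit decoder has $s_\by\geq0$ and $t_\by^2\geq k$. By Lemma~\ref{lem:laplace}, $p_\bx\leq\tp_\bx\leq\tp_\by\leq2\sqrt2\,p_\by$ for all $\bx\in C$. The sums in~\eqref{eqn:error} for the optimal and explicit decoders differ at most by replacing $p_\by$ with one such $p_\bx$. So
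\begin{equation}
\label{eqn:complement}
\tP\leq2\sqrt2\,P^*\quad\text{when }\zeta(C)=-\zeta(C).
\end{equation}

For a $2$-constrained code, $\ell_\br^*$ can be minimised by examining $O(n^2q^2)$ candidates, rather than one for each of the $\binom{n+q-3}{q-1}$ compositions used in~\cite{Blackburn,IW14}. We adapt the plane search of Ryan, Collings and Clarkson~\cite{RCC}. Write $\ell_\br^*(\bx)=\sx^2-\Psi(s_\bx)$. Then $\Psi'>0$, and $\Psi$ is convex by H\"older's inequality. Let $\by$ minimise $\ell_\br^*$, and put $\bw=\frac12\Psi'(s_\by)\bu+\overline{\by}\bo$. For every codeword $\bx$, convexity gives
\[
\ell^*_\br(\bx)-\ell_\br^*(\by)\leq\|\zeta(\bx-\bw)\|^2-\|\zeta(\by-\bw)\|^2\leq\|\bx-\bw\|^2-\|\by-\bw\|^2.
\]
So every codeword nearest to $\bw$, or to a point close enough to $\bw$, minimises $\ell^*_\br$. Such points include $a'\br+b'\bo$ for a non-empty open set of pairs $(a',b')$ with $a'>0$. By the rearrangement inequality, a codeword nearest to $a'\br+b'\bo$ is found by placing $0$ at a smallest entry, placing $q-1$ at a largest entry, and rounding the other entries to the alphabet. The result is constant on each of the $O(n^2q^2)$ regions of the half-plane $a'>0$ cut out by the lines $a'r_i+b'=j+\frac12$, where $0\leq j\leq q-2$. So one candidate from each region suffices.

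\section{The cost of an unknown gain}
\label{sec:cost}

We now come to the main theorem.

\begin{theorem}
\label{thm:main}
Let $C\subseteq\bR^n$ be a code, let $\sigma>0$, and put
\[
S=\max_{\bx\in C}\frac{\sx^2}{(n-2)\sigma^2},\qquad\kappa=\frac2{2+S}.
\]
Then
\[
P_0\leq P^*\leq\tP\leq15\,P_0^{\kappa}\log(e/P_0).
\]
The exponent is best possible: given $S>0$, $\kappa'>2/(2+S)$ and $K>0$, for all sufficiently large $n$ there is a Pearson code of length $n$ with this value of $S$ for which $P^*>KP_0^{\kappa'}$.
\end{theorem}

In this section we take $\sigma=1$ and write $R=\max_{\bx\in C}\sx$, so that $1/\kappa=1+R^2/(2k)$. The idea of the proof is that if a direction $\bu$ is plausible for two codewords, then there is a single length $t_0$ for which $t_0\bu$ is reasonably plausible for both. So the two codewords can also be confused when the gain is known. Inequality~\eqref{eqn:path} then takes us from pairs to the whole code without a union bound.

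We first change variables. For $\tau>0$ and real $T$ and $\mu$, define
\[
\phi(\tau)=\tfrac12(\tau^2-1)-\log\tau,\qquad
G_T(\tau,\mu)=\tfrac12(\tau T-\mu)^2+k\phi(\tau),
\]
and let $M_T(\mu)=\min_{\tau>0}G_T(\tau,\mu)$. These functions are non-negative, and $G_T$ is strictly convex in $\tau$. For $-1<\rho<1$, define
\[
T(\rho)=\frac{\rho\sqrt k}{\sqrt{1-\rho^2}},\qquad
\Omega(\rho)=\left(\frac{k}{2\pi e(1-\rho^2)}\right)^{k/2}.
\]
Suppose that $s_\bx=\rho\mu$ and $t=\tau\sqrt{k/(1-\rho^2)}$. Then $t^2-2ts_\bx+\mu^2=(\tau T(\rho)-\mu)^2+k\tau^2$, and so
\begin{equation}
\label{eqn:change}
(2\pi)^{-k/2}e^{-F_\bx(t)}=\Omega(\rho)\exp\bigl(-G_{T(\rho)}(\tau,\mu)-\tfrac12(\sx^2-\mu^2)\bigr).
\end{equation}
The first lemma supplies the common length.

\begin{lemma}
\label{lem:common}
Let $T>0$, let $\mu_0=\min\{T,R^2/T\}$, and let $\tau_0$ minimise $G_T(\tau,\mu_0)$. Then, for all $\mu\in[-R,R]$,
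\[
G_T(\tau_0,\mu)\leq M_T(\mu)/\kappa\quad\text{and}\quad(\mu_0-\mu)^2\leq2M_T(\mu)/\kappa.
\]
\end{lemma}
\begin{proof}
Write $G=G_T$ and $M=M_T(\mu)$, and let primes denote derivatives in $\tau$. We have $G'(\tau,\mu)=T(\tau T-\mu)+k(\tau-1/\tau)$. In particular,
\[
G'(1,\mu)=T(T-\mu),\qquad G'(\tau_0,\mu)=T(\mu_0-\mu).
\]

Suppose first that $\mu\leq T$. Then $\tau_0$ and the minimiser of $G(\cdot,\mu)$ both lie in $(0,1]$, where $G''\geq T^2+2k$. So
\begin{equation}
\label{eqn:strong}
G(\tau,\mu)-M\leq\frac{G'(\tau,\mu)^2}{2(T^2+2k)}\quad\text{for }0<\tau\leq1.
\end{equation}
Taking $\tau=1$ gives $M\geq k(T-\mu)^2/(T^2+2k)$. We claim that
\[
T|\mu_0-\mu|\leq\min\{T,R\}(T-\mu).
\]
When $T\leq R$ this is an equality. When $T>R$ it follows from the identity
\[
R^2(T-\mu)^2-(R^2-T\mu)^2=(T^2-R^2)(R^2-\mu^2).
\]
Taking $\tau=\tau_0$ in~\eqref{eqn:strong}, we find that
\[
G(\tau_0,\mu)\leq M+\frac{R^2(T-\mu)^2}{2(T^2+2k)}\leq\Bigl(1+\frac{R^2}{2k}\Bigr)M=M/\kappa.
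\]
Moreover,
\[
(\mu_0-\mu)^2\leq\frac{\min\{T,R\}^2}{T^2}\cdot\frac{T^2+2k}{k}M\leq\Bigl(\frac{R^2}{k}+2\Bigr)M=2M/\kappa.
\]

Now suppose that $\mu>T$. Then $T<R$, so $\mu_0=T$ and $\tau_0=1$, and both assertions say that $M\geq\frac12\kappa(T-\mu)^2$. The minimiser of $G(\cdot,\mu)$ lies in $[1,\infty)$. There $\phi(\tau)\geq(1-1/\tau)^2$, as we see by comparing derivatives, and $|\tau T-\mu|\geq|T-\mu/\tau|$. Hence
\[
M\geq\min_{v\in\bR}\bigl(\tfrac12(T-\mu v)^2+k(1-v)^2\bigr)=\frac{k(T-\mu)^2}{\mu^2+2k}\geq\tfrac12\kappa(T-\mu)^2.\qedhere
\]
\end{proof}

For each codeword choose $\be_\bx\in\cU$ with $\zeta(\bx)=\sx\be_\bx$, and put $\rho_\bx=\langle\be_\bx,\bu\rangle$. We discard a null set of directions $\bu$, so that $0<|\rho_\bx|<1$ for all $\bx\in C$. Fix $\Lambda\geq0$ and define
\[
\omega_\bx(\bu)=\min\{\tp_\bx(\bu),\,e^{-\kappa\Lambda}\Omega(\rho_\bx)\}.
\]
This function will account for the implausible directions.

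\begin{lemma}
\label{lem:omega}
For every $\bx\in C$ we have $\int_\cU\omega_\bx\,d\bu\leq\frac52(2+\kappa\Lambda)e^{-\kappa\Lambda}$.
\end{lemma}
\begin{proof}
Write $\rho=\rho_\bx=\tanh\alpha$, so that $T=T(\rho)=\sqrt k\sinh\alpha$. Put $\Phi=M_T(\sx)$. By~\eqref{eqn:change} with $\mu=\sx$, we have $\tp_\bx=\Omega(\rho)e^{-\Phi}$. Hence
\[
\int_\cU\omega_\bx\,d\bu=\int_{\kappa\Lambda}^\infty e^{-l}m(l)\,dl,\quad\text{where }m(l)=\int_{\{\Phi\leq l\}}\Omega(\rho)\,d\bu.
\]
So it suffices to prove that $m(l)\leq\frac52(1+l)$.

The image of $d\bu$ under $\bu\mapsto\rho$ is $2\pi^{k/2}\Gamma(k/2)^{-1}(1-\rho^2)^{k/2-1}d\rho$. Since $d\alpha=d\rho/(1-\rho^2)$, the image of $\Omega(\rho)\,d\bu$ is
\[
\frac{2(k/(2e))^{k/2}}{\Gamma(k/2)}\,d\alpha\leq\sqrt{k/\pi}\,d\alpha,
\]
by Stirling's inequality $\Gamma(y)\geq\sqrt{2\pi/y}\,(y/e)^y$.

If $\Phi\leq l$, there exists $\tau>0$ with $|\tau T-\sx|\leq\sqrt{2l}$ and $\phi(\tau)\leq l/k$. Put $v=|\log\tau|$. Then $\phi(\tau)\geq v^2/(1+v)$: use $e^{2v}\geq1+2v+2v^2$ when $\tau\geq1$, and $e^{-2v}\geq(1-v)/(1+v)$ when $\tau<1$. Thus $v\leq l/k+\sqrt{l/k}$. The functions $z\mapsto\arsinh z$ and $y\mapsto\arsinh(e^yz)$ are $1$-Lipschitz, so
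\[
\bigl|\alpha-\arsinh(\sx/\sqrt k)\bigr|\leq v+\sqrt{2l/k}\leq l/k+(1+\sqrt2)\sqrt{l/k}.
\]
Using $k\geq1$ and $2\sqrt l\leq1+l$, we conclude that
\[
m(l)\leq\frac2{\sqrt\pi}\bigl(l+(1+\sqrt2)\sqrt l\bigr)\leq\frac{3+\sqrt2}{\sqrt\pi}(1+l)\leq\tfrac52(1+l).\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:pair}
Let $B=4(1+\sqrt{2\Lambda})e^{(1-\kappa)\Lambda}$. For all $\bx,\by\in C$ and almost all $\bu\in\cU$,
\[
\min\{\tp_\bx,\tp_\by\}\leq B\int_0^\infty\min\{f_\bx,f_\by\}\,dt+\omega_\bx+\omega_\by.
\]
\end{lemma}
\begin{proof}
We may assume that $|\rho_\bx|\geq|\rho_\by|$. Put $\rho=|\rho_\bx|$, $T=T(\rho)$ and $\Omega=\Omega(\rho)=\Omega(\rho_\bx)$. For $\bz\in\{\bx,\by\}$ let $\mu_\bz=s_\bz/\rho$, so that $|\mu_\bz|\leq\sigma_\bz\leq R$. By~\eqref{eqn:change},
\[
\tp_\bz=\Omega e^{-A_\bz},\quad\text{where }A_\bz=M_T(\mu_\bz)+\tfrac12(\sigma_\bz^2-\mu_\bz^2).
\]
Both terms of $A_\bz$ are non-negative. Put $A=\max\{A_\bx,A_\by\}$, so that $\min\{\tp_\bx,\tp_\by\}=\Omega e^{-A}$. If $A>\kappa\Lambda$ then $\Omega e^{-A}\leq\omega_\bx$ and we are done. So assume that $A\leq\kappa\Lambda$.

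Take $\mu_0$ and $\tau_0$ from Lemma~\ref{lem:common}, and put $t_0=\tau_0\sqrt{k/(1-\rho^2)}$. By~\eqref{eqn:change} and the first inequality of that lemma,
\[
f_\bz(t_0,\bu)\geq(2\pi)^{-1/2}\,\Omega e^{-A/\kappa}\quad\text{for }\bz\in\{\bx,\by\}.
\]
The definition of $\tau_0$ says that $t_0$ minimises $\frac12t^2-t\rho\mu_0-k\log t$. So $t_0-k/t_0=\rho\mu_0>0$. Hence $t_0>\sqrt k$, and $F_\bz''\leq2$ on $[t_0,\infty)$. Also $F_\bz'(t_0)=\rho(\mu_0-\mu_\bz)\leq\sqrt{2\Lambda}$, by the second inequality of Lemma~\ref{lem:common}. Writing $c=1+\sqrt{2\Lambda}$, we deduce that $F_\bz(t_0+w)\leq F_\bz(t_0)+cw$ for $0\leq w\leq1$. Therefore
\[
\int_0^\infty\min\{f_\bx,f_\by\}\,dt\geq\frac{1-e^{-1}}{c\sqrt{2\pi}}\,\Omega e^{-A/\kappa}\geq\frac{\Omega e^{-A/\kappa}}{4c}\geq\frac{\Omega e^{-A}}{B},
\]
where the last step uses $A/\kappa-A\leq(1-\kappa)\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
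The inequalities $P_0\leq P^*\leq\tP$ follow from the definitions. For a given $\bu$, list the codewords as $\bx_1,\bx_2,\ldots$ in non-increasing order of $\tp_\bx$, starting with the output of the explicit decoder. By Lemma~\ref{lem:laplace}, then Lemma~\ref{lem:pair}, and then~\eqref{eqn:path} applied at each $t$,
\begin{align*}
\sum_{i\geq2}p_{\bx_i}&\leq\sum_{i\geq2}\min\{\tp_{\bx_{i-1}},\tp_{\bx_i}\}\\
&\leq B\int_0^\infty\sum_{i\geq2}\min\{f_{\bx_{i-1}},f_{\bx_i}\}\,dt+2\sum_{\bx\in C}\omega_\bx\\
&\leq B\int_0^\infty\Bigl(\sum_{\bx\in C}f_\bx-\max_{\bx\in C}f_\bx\Bigr)\,dt+2\sum_{\bx\in C}\omega_\bx.
\end{align*}
Integrate over $\cU$ and divide by $|C|$. By~\eqref{eqn:error}, \eqref{eqn:P0} and Lemma~\ref{lem:omega},
\[
\tP\leq4(1+\sqrt{2\Lambda})e^{(1-\kappa)\Lambda}P_0+5(2+\kappa\Lambda)e^{-\kappa\Lambda}.
\]
Choose $\Lambda=\log(1/P_0)$. Since $4\sqrt{2\Lambda}\leq1+8\Lambda$, we obtain $\tP\leq(15+13\Lambda)P_0^\kappa$, which proves the upper bound.

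We turn to the optimality of the exponent. Fix $S>0$ and $d>0$, and let $n\to\infty$. Take orthonormal vectors $\be,\be'\in Z$, and let $C=\{\bx,\by\}$ where
\[
\bx=\sqrt{Sk}\,\be,\qquad\by=(\sqrt{Sk}-d)\be+k^{-1}\be'.
\]
For large $n$ this is a Pearson code with the given value of $S$, and $P_0=Q(\|\bx-\by\|/2)\to Q(d/2)$.

Put $\theta=d\sqrt S/(2+S)$ and $\lambda=e^{\theta/\sqrt k}$. The optimal decoder uses only $\bu$, so it distinguishes between $\bx+\bg$ and $\lambda(\by+\bg)$ with average error probability $P^*$. Hence $P^*\geq\frac12\mathbb{E}\min\{1,e^X\}$, where
\[
X=-(k+1)\log\lambda+\frac{\|\bg\|^2}2-\frac{\|\bg+\bx-\lambda\by\|^2}{2\lambda^2}
\]
is the logarithm of the ratio of the second density to the first, evaluated at $\bx+\bg$. Now $\|\bx-\lambda\by-\kappa d\,\be\|\to0$, because $d-\theta\sqrt S=\kappa d$. Also $\frac12(1-\lambda^{-2})=\theta/\sqrt k-\theta^2/k+O(k^{-3/2})$. So, up to a term that tends to $0$ in probability,
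\[
X=\theta\,\frac{\|\bg\|^2-(k+1)}{\sqrt k}-\theta^2-\kappa d\langle\bg,\be\rangle-\frac{\kappa^2d^2}{2}.
\]
The coordinate $\langle\bg,\be\rangle$ contributes negligibly to the first term, and $2\theta^2+\kappa^2d^2=\kappa d^2$. By the central limit theorem, $X$ converges in distribution to a normal variable with mean $-\kappa d^2/2$ and variance $\kappa d^2$. Therefore $\liminf P^*\geq Q(\sqrt\kappa\,d/2)$. Since $\log Q(z)\sim-z^2/2$ as $z\to\infty$, we can choose $d$ so that $Q(\sqrt\kappa\,d/2)>KQ(d/2)^{\kappa'}$, and the theorem follows.
\end{proof}

\section{Multilevel codes}
\label{sec:multilevel}

The two codewords used above differ by a small dilation. Codes with equally spaced levels do not contain such pairs, and for them the gain costs much less.

\begin{theorem}
\label{thm:multilevel}
Let $C\subseteq\{0,1,\ldots,q-1\}^n$ be a code, let $\sigma>0$ and let $0<\epsilon\leq1$. Then
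\[
P_0(C,\sigma)\leq P^*(C,\sigma)\leq P_0(C,(1+\epsilon)\sigma)+6\exp\left(-\frac{(n-2)\epsilon^2}{7200q^2}\right).
\]
\end{theorem}

For example, with $q$ fixed we may take $\epsilon=n^{-1/4}$. We have not tried to optimise the constants. Before the proof, we record what we need about the alphabet. Write $\|\bz\|_1=\sum_i|z_i|$. If $\bz\in\bZ^n$ then $\|\bz\|^2\geq\|\bz\|_1\geq n|\overline{\bz}|$, and so
\begin{equation}
\label{eqn:lattice}
\|\zeta(\bz)\|^2=\|\bz\|^2-n\overline{\bz}^2\geq(1-|\overline{\bz}|)\|\bz\|_1.
\end{equation}
Let $\bx,\by\in C$ and $\bv=\zeta(\by-\bx)$. Subtracting an integer multiple of $\bo$ from $\by-\bx$, we may write $\bv=\zeta(\bz)$ with $\bz\in\bZ^n$ and $|\overline{\bz}|\leq\frac12$. Hence
\begin{equation}
\label{eqn:dilation}
|\langle\zeta(\bx),\bv\rangle|=|\langle\zeta(\bx),\bz\rangle|\leq(q-1)\|\bz\|_1\leq2(q-1)\|\bv\|^2.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:multilevel}]
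The inequality between the two ends of~\eqref{eqn:dilation} is preserved when the code is rescaled, so we may take $\sigma=1$. Put $\delta=\epsilon/(30q)$. The last term in the theorem is $6e^{-k\delta^2/8}$, so we may assume that $k\delta\geq1$, since otherwise this term exceeds $1$.

We give the receiver some extra information, namely the auxiliary variable used in slice sampling~\cite{Neal}. When $\bx$ is sent, reveal $W=Vp_\bx(\bu)$, where $V$ is uniform on $(0,1)$ and independent of everything else. The density of $(\bu,W)$ at $(\bu,w)$ is $1$ if $0<w<p_\bx(\bu)$, and $0$ otherwise. A codeword that maximises $p_\bx(\bu)$ also maximises this density. So every rule based on $(\bu,W)$ has error probability at least $P^*$, and it suffices to exhibit one good rule.

Define $\hat t>0$ by $W=(2\pi e)^{-(k+1)/2}\,\hat t^{\,k}$, and decode to the codeword whose image under $\zeta$ is nearest to $\hat t\bu$. Let $h(t)=f_\bx(t,\bu)/p_\bx(\bu)$ be the conditional density of $t$ given $\bu$. Since $f_\bx(t,\bu)=(2\pi)^{-(k+1)/2}t^ke^{-\|\bg\|^2/2}$, we have
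\begin{equation}
\label{eqn:estimate}
k\log(\hat t/t)=\log V-\tfrac12\bigl(\|\bg\|^2-(k+1)\bigr)-\log h(t).
\end{equation}
Let $\mathcal{E}$ be the event that
\[
V\geq e^{-k\delta},\qquad\bigl|\|\bg\|^2-(k+1)\bigr|\leq(k+1)\delta,\qquad h(t)\geq e^{-k\delta}.
\]
The first condition fails with probability $e^{-k\delta}$. The second fails with probability at most $2e^{-(k+1)\delta^2/8}$, by the standard chi-squared tail bound~\cite[Example~2.11]{Wainwright}. For the third, $F_\bx''\geq1$ and $h'=-F_\bx'h$, so integration by parts gives
\[
\int_0^\infty(t-t_\bx)^2h\,dt\leq\int_0^\infty(t-t_\bx)F_\bx'h\,dt=1.
\]
The Cauchy--Schwarz inequality with weight $1+(t-t_\bx)^2$ now gives $\int\sqrt h\,dt\leq\sqrt{2\pi}$. By Markov's inequality for $h(t)^{-1/2}$, the third condition fails with probability at most $\sqrt{2\pi}e^{-k\delta/2}$. Altogether, $\mathcal{E}$ fails with probability at most $6e^{-k\delta^2/8}$.

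Suppose that $\mathcal{E}$ holds. Then $s_\bx=t-\langle\bg,\bu\rangle\geq-\|\bg\|\geq-2\sqrt k$, so $t_\bx\geq(\sqrt2-1)\sqrt k$ and $k/t_\bx^2\leq6$. By Lemma~\ref{lem:laplace},
\[
h(t)\leq\frac{\tp_\bx}{\sqrt{2\pi}\,p_\bx}\leq\frac{2\sqrt7}{\sqrt{2\pi}}<e\leq e^{k\delta}.
\]
Thus each of the three terms on the right of~\eqref{eqn:estimate} is at most $k\delta$ in absolute value. So $\lambda=\hat t/t$ satisfies $|\log\lambda|\leq\epsilon/(10q)$, and hence $|\lambda-1|\leq\eta$ where $\eta=\epsilon/(8q)$.

We have $\hat t\bu-\zeta(\bx)=\lambda\bg+(\lambda-1)\zeta(\bx)$. If our rule errs, there is a codeword $\by\neq\bx$ such that $\bv=\zeta(\by-\bx)$ satisfies
\[
\lambda\langle\bg,\bv\rangle\geq\tfrac12\|\bv\|^2-(\lambda-1)\langle\zeta(\bx),\bv\rangle\geq\tfrac12\bigl(1-4(q-1)\eta\bigr)\|\bv\|^2,
\]
by~\eqref{eqn:dilation}. But $(1+\epsilon)(1-4(q-1)\eta)\geq1+8\eta\geq\lambda$, and so $\langle(1+\epsilon)\bg,\bv\rangle\geq\frac12\|\bv\|^2$. The probability that this last inequality holds for some $\by\neq\bx$, averaged over $\bx$, is $P_0(C,1+\epsilon)$.
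\end{proof}

\section{Comparing the decoders}
\label{sec:compare}

We first compare the decoders on the codes of Immink and Weber.

\begin{theorem}
\label{thm:threshold}
Fix $q\geq2$, let $C$ be the $2$-constrained code of length $n$, let $\sigma$ depend on $n$, and let $n\to\infty$.
\begin{itemize}
\item[(i)] If $n\sigma^2\to\infty$, the word error probability of the decoder that minimises $\ell_\br$ tends to $1$.
\item[(ii)] If $\limsup8\sigma^2\log n<1$, then $P^*\to0$ and $\tP\to0$.
\item[(iii)] If $\liminf8\sigma^2\log n>1$, then $P_0\to1$ and $P^*\to1$.
\end{itemize}
\end{theorem}
\begin{proof}
In all but a vanishing fraction of codewords, each of $0$ and $q-1$ occurs at least $n/(2q)$ times. In (i) and (iii) we may assume that the transmitted word $\bx$ has this property, which implies that $\sx^2\geq n/(8q)$.

For (i), let $\xi$ be the component of $\zeta(\bnu)$ in the direction of $\zeta(\bx)$, and let $Y=\|\zeta(\bnu)\|^2-\xi^2$. Then $\xi/\sigma$ is standard normal, and $Y/\sigma^2$ is chi-squared with $k$ degrees of freedom. With probability tending to $1$ we have $Y\geq n\sigma^2/2\geq2\xi^2$, and then
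\[
\ell_\br(\bx)\geq\sx^2(1-\rho_{\br,\bx}^2)=\frac{\sx^2Y}{(\sx+\xi)^2+Y}\geq\frac{\sx^2Y}{2\sx^2+2Y}\geq\tfrac14\min\{\sx^2,n\sigma^2/2\}.
\]
The right-hand side tends to infinity. But the codeword $\by=(q-1,0,\ldots,0)$ always has $\ell_\br(\by)\leq\sigma_\by^2\leq(q-1)^2$, so the decoder does not return $\bx$.

For (ii), fix $0<\epsilon\leq1$ and $\beta>1$ such that $\sigma'=(1+\epsilon)\sigma$ satisfies $1/(8\sigma'^2)\geq\beta\log n$ for large $n$. By Theorem~\ref{thm:multilevel} and~\eqref{eqn:complement}, it suffices to show that $P_0(C,\sigma')\to0$. The union bound and~\eqref{eqn:lattice} give
\[
P_0(C,\sigma')\leq\sum_\bz\exp\bigl(-\|\zeta(\bz)\|^2/(8\sigma'^2)\bigr)\leq\sum_\bz n^{-\beta(1-|\overline{\bz}|)\|\bz\|_1},
\]
where $\bz$ runs over the non-zero vectors in $\bZ^n$ with $|\overline{\bz}|\leq\frac12$. Fix $\gamma>0$ with $\beta(1-\gamma)>1$. At most $\binom{2n+j-1}{j}$ integer vectors have $\|\bz\|_1=j$. When $j\leq\gamma n$ we bound this number by $(2n)^j$ and note that $|\overline{\bz}|\leq\gamma$. When $j>\gamma n$ we bound it by $(e(1+2/\gamma))^j$. So
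\[
P_0(C,\sigma')\leq\sum_{j\geq1}\bigl(2n^{1-\beta(1-\gamma)}\bigr)^j+\sum_{j\geq1}\bigl(e(1+2/\gamma)n^{-1/2}\bigr)^j\to0.
\]

For (iii), the largest value of $\nu_i-\overline{\bnu}$ over the positions with $x_i=0$ is $(1+o(1))\sigma\sqrt{2\log n}$ in probability. So with probability tending to $1$ some such position has $\nu_i-\overline{\bnu}>\frac12$. Changing $x_i$ to $1$ gives a codeword $\by$ for which $\bv=\zeta(\by-\bx)$ satisfies $\langle\bnu,\bv\rangle>\frac12>\frac12\|\bv\|^2$. So the optimal decoder for a known gain errs.
\end{proof}

The Pearson distance decoder and the decoder of~\cite{Blackburn} have the merit of not using $\sigma$. The next theorem shows that no decoder with this property can replace the explicit decoder in Theorem~\ref{thm:main}.

\begin{theorem}
\label{thm:blind}
Fix $\sigma>0$. For even $n\geq4$, let $C$ be the Pearson code consisting of
\[
\bx=(2,0,1,0,1,0,\ldots,1,0)\quad\text{and}\quad\by=(2,0,2,0,2,0,\ldots,2,0).
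\]
At each of the noise levels $\sigma$ and $2\sigma$, the upper bound of Theorem~\ref{thm:main} is exponentially small in $n$. A decoder that does not depend on the noise level has worst-case word error probability at least $\frac12Q(1/(2\sigma))$ at one of these levels, for every such $n$.
\end{theorem}
\begin{proof}
We have $\|\zeta(\by-\bx)\|^2=n/4-1/n$ and $\sx^2\leq\sigma_\by^2=n$. So at both levels $P_0$ is exponentially small and $S\leq2/\sigma^2$, which proves the first statement.

Take $b=0$. If $\bx$ is sent with noise level $\sigma$ and gain $2$, then $\br$ is normal with mean $2\bx$ and covariance $4\sigma^2I$. If $\by$ is sent with noise level $2\sigma$ and gain $1$, then $\br$ is normal with mean $\by$ and the same covariance. Since $\|2\bx-\by\|=2$, the probabilities of error in these two situations sum to at least $2Q(1/(2\sigma))$. One of them is therefore at least $Q(1/(2\sigma))$, and each codeword is sent with probability~$\frac12$.
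\end{proof}

\section{Comments}
\label{sec:comments}

\subsection{A statistical meaning for the exponent}
When a non-constant codeword $\bx$ is sent, $T(\rho_{\br,\bx})$ is the Student statistic for the regression of $\br$ on $\bx$. It has the noncentral $t$-distribution with $k$ degrees of freedom and noncentrality $\mu=\sx/\sigma$, whose variance for large $k$ is approximately $1+\mu^2/(2k)$. With a known gain, $\mu$ could be measured with variance $1$. For a codeword of largest variance, the ratio of these two quantities is $1+S/2=1/\kappa$. Informally, Theorem~\ref{thm:main} says that this local loss is the worst that can happen, however many codewords there are and however far apart they lie.

\subsection{What happens for a fixed code and small noise?}
If $C$ is fixed and $\sigma\to0$, then $\kappa\to0$ and Theorem~\ref{thm:main} says little. Here the squared distance $\delta'$ of~\cite[Section~4]{Blackburn} is more useful. Let $\bx$ and $\by$ be distinct words of a Pearson code. The proof of~\cite[Lemma~3]{Blackburn} constructs a hyperplane through the origin of $Z$ that separates $\zeta(\bx)$ from $\zeta(\by)$ and is at distance at least $\sqrt{\delta'(\bx,\by)}$ from each. Hence $\int\min\{p_\bx,p_\by\}\,d\bu\leq2Q(\sqrt{\delta'(\bx,\by)}/\sigma)$. By the equality case of~\eqref{eqn:path}, $\sum p_\bx-\max p_\bx$ is at most the sum of $\min\{p_\bx,p_\by\}$ over unordered pairs. So
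\[
P^*\leq\frac1{|C|}\sum_{\bx\in C}\sum_{\by\neq\bx}Q\bigl(\sqrt{\delta'(\bx,\by)}/\sigma\bigr).
\]
This involves only one-dimensional tails, in contrast to the chi-squared tail with $n-1$ degrees of freedom in~\cite[Theorem~4]{Blackburn}.

\subsection{Future work}
We do not know whether the factor $\log(e/P_0)$ in Theorem~\ref{thm:main} can be removed. Nor do we know whether, for fixed $q$ and $\sigma$, the difference $P^*-P_0$ tends to $0$ uniformly over codes in $\{0,1,\ldots,q-1\}^n$ as $n\to\infty$. It would also be useful to find the best exponent when $\sigma$ is only known to lie in a short interval.

\begin{thebibliography}{99}
\bibitem{AM} Y. Akirav and N. Merhav, `Competitive minimax universal decoding for several ensembles of random codes', preprint, Technion, 2007.
\bibitem{Blackburn} S.R. Blackburn, `Maximum likelihood decoding for multilevel channels with gain and offset mismatch', arXiv:1509.02748, 2015.
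\bibitem{EF} N. Elkayam and M. Feder, `Universal decoding via the pairwise error probability', arXiv:2609.27887, 2026.
\bibitem{Favano} A. Favano, L. Barletta, M. Sforzin, P. Amato and M. Ferrari, `Low-complexity detection for balanced codes in AWGN channels with offset', preprint, 2025.
\bibitem{FL} M. Feder and A. Lapidoth, `Universal decoding for channels with memory', \emph{IEEE Trans. Information Theory} \textbf{44} (1998), 1726--1745.
\bibitem{FM} M. Feder and N. Merhav, `Universal composite hypothesis testing: a competitive minimax approach', \emph{IEEE Trans. Information Theory} \textbf{48} (2002), 1504--1517.
\bibitem{IC} K.A.S. Immink and K. Cai, `An unsupervised learning approach for data detection in the presence of channel mismatch and additive noise', arXiv:1812.09024, 2018.
\bibitem{ICW} K.A.S. Immink, K. Cai and J.H. Weber, `Dynamic threshold detection based on Pearson distance detection', \emph{IEEE Trans. Communications} \textbf{66} (2018), 2958--2965.
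\bibitem{IW14} K.A.S. Immink and J.H. Weber, `Minimum Pearson distance detection for multilevel channels with gain and/or offset mismatch', \emph{IEEE Trans. Information Theory} \textbf{60} (2014), 5966--5974.
\bibitem{LR} E.L. Lehmann and J.P. Romano, \emph{Testing Statistical Hypotheses}, 3rd edition (Springer, 2005).
\bibitem{Neal} R.M. Neal, `Slice sampling', \emph{Annals of Statistics} \textbf{31} (2003), 705--767.
\bibitem{RCC} D.J. Ryan, I.B. Collings and I.V.L. Clarkson, `GLRT-optimal noncoherent lattice decoding', arXiv:0704.1524, 2007.
\bibitem{Wainwright} M.J. Wainwright, \emph{High-Dimensional Statistics: A Non-Asymptotic Viewpoint} (Cambridge University Press, 2019).
\bibitem{WI18} J.H. Weber and K.A.S. Immink, `Maximum likelihood decoding for Gaussian noise channels with gain or offset mismatch', \emph{IEEE Communications Letters} \textbf{22} (2018), 1128--1131.
\bibitem{WIB} J.H. Weber, K.A.S. Immink and S.R. Blackburn, `Pearson codes', arXiv:1509.00291, 2015.
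\end{thebibliography}

\end{document}
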